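# Extremal correlation and tail index for discretely observed functional data

Claude

*Autonomous unpublished manuscript*

## Abstract

Extreme value theory for functional data models curves as regularly varying elements of $L^2$, but curves are recorded at finitely many points. We determine how many points are needed when only regular variation, with tail index $\alpha$, is assumed. Suppose each curve is measured with error at $m$ independent random times, and its $\lfloor\alpha/2\rfloor$ largest measurements are deleted. The exponent measure and the extremal correlation coefficient are then estimated consistently whenever $m\to\infty$, however slowly. Consistency can fail with fewer deletions, with bounded $m$, and on every deterministic grid. For fixed $m$, the tail index is identifiable if and only if $\alpha<2m$. Beyond this threshold, heavy-tailed curves can have exactly the same $m$-point distributions as curves of bounded norm. We also find the minimax rate for the tail index and, under further conditions, confidence intervals for the coefficient.

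## 1. Introduction

Records of intraday prices, temperatures and river flows are often analysed as samples of curves, and risk is driven by the few curves that are very large. A standard model for them is regular variation in $L^2$, in which a tail index $\alpha$ governs the size of the extreme curves and an angular measure governs their shape. No curve is seen in full, however. The analyst has $m$ measurements of each, and must decide from these which curves are extreme.

This paper answers two questions. (i) When can the extremal correlation coefficient of Kim & Kokoszka (2024), and more generally the whole limit law of the extreme curves, be recovered from discrete and noisy measurements? (ii) What can be learned about extremes if $m$ stays fixed?

The $L^2$ theory has been developed mainly for fully observed curves; see Kokoszka et al. (2019) and Clémençon et al. (2023). Kim & Kokoszka (2024) prove consistency of their estimator for such curves when $\alpha>2$, and compute it from Riemann sums. Outside extreme value theory, discrete observation is well understood. Two random points per curve identify the covariance function (Yao et al., 2005), and optimal rates for the mean are known for every $m$ (Cai & Yuan, 2011).

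Existing results on discretized extremes assume more than regular variation in $L^2$. Drees et al. (2018) show that interpolation preserves consistency for processes in a domain of attraction in $C[0,1]$. This type of assumption is stronger, as the spiked process of Clémençon et al. (2023) illustrates. Girard & Pakzad (2024) handle discretization in a regression model under Hölder conditions.

The closest work is Pere et al. (2024), on the Hill estimator computed from approximated norms of $n$ curves, of which the largest $k$ are used. For random times and the $L^2$ norm, their Theorem 5 requires a fourth-moment envelope with tail index above 4. When the envelope is proportional to a Pareto-distributed norm, it also requires $m/(nk^{4/\alpha})\to\infty$, so there must be more points per curve than curves. We show that any fixed $m>\alpha/2$ suffices, with no envelope, and that no smaller $m$ does. Table 1 summarizes our results.

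**Table 1.** Number of random points per curve needed for each task. The second-order parameter $\beta$ is defined in Section 4.

| Task | Condition | Theorem |
|---|---|---|
| Identify $\alpha$ | $2m>\alpha$, necessary and sufficient | 4 |
| Estimate $\alpha$ at the rate for complete curves | possible if $2m>\alpha+\beta$, impossible if $2m<\alpha+\beta$ | 5 |
| Estimate the extremal correlation consistently, $\alpha\ne2$ | $m\to\infty$, necessary and sufficient | 1, 2 |
| Match the complete-curve estimator to order $k^{-1/2}$ | $m/k\to\infty$, sufficient under further conditions | 3 |

The main difficulty comes from the curves that are not extreme. A curve of norm one can have height $m^{1/2}u$ on a set of measure $1/(mu^2)$. A random design hits that set with probability about $u^{-2}$, and the Riemann sum then reports a norm of size $u$. If $\alpha>2$, such false extremes can outnumber the real ones for any $m$. Deleting the $q$ largest measurements lowers this probability to order $u^{-2(q+1)}$. Our impossibility results turn the same observation into an exact identity between distributions.

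Several ideas are borrowed. The effect of removing extreme terms from a sum goes back to Mori (1976), and Lemma 2 uses the truncation method of Fuk & Nagaev (1971). Theorem 4(i) is related to the lemma of Breiman (1965) and to hidden regular variation (Resnick, 2002). The lower bounds use symmetrization (Minsky & Papert, 1969) and moment matching (Lepski et al., 1999; Vinayak et al., 2019).

## 2. Regular variation of paired curves

Let $H=L^2([0,1];\mathbb R^2)$, with elements $z=(x,y)$. We write $|\cdot|$ for the Euclidean norm of a vector or matrix, and put
$$\|z\|^2=\int_0^1|z|^2,\qquad \|z\|_4^4=\int_0^1|z|^4,\qquad r(z)=\|x\|\vee\|y\|.$$
Let $Z=(X,Y)$ be a jointly measurable process with paths in $H$. Set $R=r(Z)$, $\Theta=Z/R$ and $\bar F(u)=\operatorname{pr}(R>u)$.

**Definition 1.** The process $Z$ is regularly varying with tail index $\alpha>0$ and angular measure $\Gamma$ if $\bar F$ is regularly varying with index $-\alpha$, and the law of $\Theta$ given $R>u$ converges weakly to $\Gamma$ as $u\to\infty$.

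An equivalent condition is $\operatorname{pr}(Z/u\in\cdot)/\bar F(u)\to\mu$ in $M_0$. This means that integrals of bounded continuous functions vanishing near zero converge. In polar coordinates $z=s\theta$, the exponent measure is $\mu(dz)=\alpha s^{-\alpha-1}ds\,\Gamma(d\theta)$. See Hult & Lindskog (2006) and Segers et al. (2017, Proposition 3.1).

Define the Gram matrix $G(z)=\int_0^1zz^\top$ and its normalized version $h(z)=G(z)/r(z)^2$, with $h(0)=0$. Then $|h|\le2$. For a $2\times2$ matrix $A$, let $\operatorname{cor}(A)=A_{12}/(A_{11}A_{22})^{1/2}$. The extremal correlation coefficient is
$$\rho=\operatorname{cor}(\Sigma),\qquad \Sigma=\int h\,d\Gamma .$$
For $\alpha>2$ this is the coefficient of Kim & Kokoszka (2024), because their matrix $\int_{r>1}G\,d\mu$ equals $\alpha\Sigma/(\alpha-2)$. The entry $\Sigma_{12}$ is the angular measure of dependence that they suggest for general $\alpha$.

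**Assumption 1.** The curves $Z_1,\ldots,Z_n$ are independent copies of a regularly varying $Z$ with $\Sigma_{11}\Sigma_{22}>0$.

Throughout, $k\to\infty$ and $k/n\to0$. We denote by $b_n$ the $1-k/n$ quantile of $R$, so that $n\bar F(b_n)/k\to1$.

## 3. Extremal correlation coefficient for discretely observed curves

The data are the times $T_{ij}$ and the measurements
$$W_{ij}=Z_i(T_{ij})+\varepsilon_{ij}\qquad(i=1,\ldots,n;\ j=1,\ldots,m).$$

**Assumption 2.** The array of pairs $(T_{ij},\varepsilon_{ij})$ is independent of the curves. Its rows have a common distribution, and the $m$ pairs within a row are independent. The measure $m^{-1}\sum_j\operatorname{pr}(T_{ij}\in\cdot)$ is Lebesgue measure on $[0,1]$, and $E|\varepsilon_{ij}|^2\le\sigma^2$ for a constant $\sigma$.

The *uniform design* has independent rows and uniformly distributed times. Another example is a jittered grid, with $T_{ij}$ uniform on $((j-1)/m,j/m]$. Assumption 2 also allows all curves to share the same times. The errors need not be centred, and may have heavier tails than the curves.

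The estimators are computed as follows.

*Step 1.* For each $i$, replace by zero the $q$ vectors $W_{ij}$ of largest length.

*Step 2.* Arrange the resulting $m$ vectors in time order. Let $\hat Z_i$ be the step function equal to the $j$th of them on $((j-1)/m,j/m]$.

*Step 3.* Put $\hat R_i=r(\hat Z_i)$. Let $\hat I$ index the $k$ largest of these values, and let $\hat R_{(k)}$ be the $k$th largest. Define
$$\hat\mu_n=\frac1k\sum_{i=1}^n\delta_{\hat Z_i/\hat R_{(k)}},\qquad \hat\Sigma=\frac1k\sum_{i\in\hat I}h(\hat Z_i),\qquad \hat\rho=\operatorname{cor}(\hat\Sigma),\qquad \check\rho=\operatorname{cor}\Big\{\sum_{i\in\hat I}G(\hat Z_i)\Big\}.$$
Ties are broken by index. When $q=0$, $\check\rho$ is the Riemann-sum estimator of Kim & Kokoszka (2024). Proofs of the theorems are in the Supplementary material.

**Theorem 1.** *Let Assumptions 1 and 2 hold, with $m\to\infty$, $q/m\to0$ and $q\ge\lfloor\alpha/2\rfloor$ for large $n$.*

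*(i) For every sequence $u_n\to\infty$,*
$$\sup_{u\ge u_n}\frac{\operatorname{pr}(\|\hat Z_1-Z_1\|>u)}{\bar F(u)}\to0 .$$

*(ii) In probability, $\hat R_{(k)}/b_n\to1$ and $\int f\,d\hat\mu_n\to\int f\,d\mu$. Here $f$ is any measurable function that vanishes near zero, is continuous $\mu$-almost everywhere, and satisfies $|f(z)|\le C\|z\|^p$ for some $0\le p<\alpha$.*

The paths need no continuity, and $m$ need not be related to $n$ or $k$. The choice $q=\lfloor\log m\rfloor$ works for all $\alpha$ at once.

**Corollary 1.** *Under the conditions of Theorem 1, the following hold in probability:*
$$\hat\rho\to\rho,\qquad \frac1k\sum_{i\in\hat I}\log\frac{\hat R_i}{\hat R_{(k)}}\to\frac1\alpha,\qquad \frac1k\sum_{i\in\hat I}\delta_{\hat Z_i/\hat R_i}\to\Gamma\ \text{ weakly}.$$
*If $\alpha>2$, then also $\check\rho\to\rho$.*

*Proof.* Since $\mu(r=1)=0$, Theorem 1(ii) with $f=1(r\ge1)$ shows that ties at $\hat R_{(k)}$ involve $o_P(k)$ indices outside $\hat I$. Now multiply this $f$ by $h$, by $\log r$, by a bounded continuous function of $z/r(z)$, and by $G$. ∎

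We next examine the conditions of Theorem 1. Two laws are called *$m$-equivalent*, written $P\equiv_mP'$, if they give $\{Z(t_1),\ldots,Z(t_m)\}$ the same distribution for all $t_1,\ldots,t_m$. Such laws produce identically distributed data whenever each curve is observed at no more than $m$ times. Let $\mathcal P_\alpha$ be the class of laws with infinitely differentiable paths that satisfy Assumption 1 with tail index $\alpha$.

**Theorem 2.** *Let $\sigma=0$.*

*(i) Take the uniform design, any sequences $m\to\infty$ and $k$, and a fixed $q<\lfloor\alpha/2\rfloor$. Some law in $\mathcal P_\alpha$ has $\rho=1$, while $\hat\rho\to-1$ in probability along a subsequence. If $\alpha>2$, the same holds for $\check\rho$.*

*(ii) If the observation times are deterministic, no estimator of $\rho$ is consistent for all laws in $\mathcal P_\alpha$, however fast $m$ grows.*

*(iii) If $\alpha\ne2$, then for every $m$ there are two $m$-equivalent laws in $\mathcal P_\alpha$ with different values of $\rho$. If $\alpha$ is not an even integer, these values can be arbitrarily close to $1$ and $-1$. If $\alpha=2$, any two $2$-equivalent laws in $\mathcal P_\alpha$ have the same $\rho$.*

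In particular, untrimmed Riemann sums can give the wrong sign for every $\alpha>2$, even on an arbitrarily dense random design.

Confidence intervals require more than regular variation.

**Assumption 3.** There are constants $s_0$ and $K$ such that, for $s>s_0$, $R$ has a density bounded by $K\bar F(s)/s$ and $E(\|\Theta\|_4^4\mid R=s)\le K$.

Let $\tilde\Sigma$ be the analogue of $\hat\Sigma$ computed from the complete curves. For $\theta=(x,y)$, put
$$\psi(\theta)=\frac{\langle x,y\rangle}{(\Sigma_{11}\Sigma_{22})^{1/2}}-\frac\rho2\Big(\frac{\|x\|^2}{\Sigma_{11}}+\frac{\|y\|^2}{\Sigma_{22}}\Big),\qquad \tau^2=\int\psi^2\,d\Gamma .$$

**Theorem 3.** *Let Assumptions 1–3 hold. Suppose $k=O(n^{1-\delta})$ for some $\delta>0$, $q\to\infty$, $kq/m\to0$ and $k^{1/2}\sigma/b_n\to0$. Then $k^{1/2}(\hat\Sigma-\tilde\Sigma)\to0$ in probability. If also*
$$k^{1/2}\sup_{v\ge b_n/2}\big|E\{h(Z)\mid R>v\}-\Sigma\big|\to0,\tag{1}$$
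*then $k^{1/2}(\hat\rho-\rho)\to N(0,\tau^2)$ in distribution.*

This holds for every $\alpha>0$, and the plug-in estimator of $\tau^2$ is consistent by Corollary 1. The limit for complete curves is of the type obtained by Larsson & Resnick (2012) for random vectors. The new part is that discrete observation does not change it.

## 4. Tail index from a fixed number of points per curve

We now fix $m$ and use the uniform design, with an error distribution that does not depend on $n$. Let $(T,W)$ denote the data from one curve, and let $M=\min_j|W_j|$.

**Theorem 4.** *(i) Let $Z$ be regularly varying with $\alpha<2m$. For every bounded continuous $\varphi$, as $u\to\infty$,*
$$\frac{E\{\varphi(T,W/u)1(M>u)\}}{\bar F(u)}\to\int E\big[\varphi\{T,z(T)\}\,1\{\min_j|z(T_j)|>1\}\big]\,\mu(dz).\tag{2}$$
*In particular,*
$$\frac{\operatorname{pr}(M>u)}{\bar F(u)}\to c_m=\int E\min_j|\theta(T_j)|^\alpha\,\Gamma(d\theta)\in(0,\infty).$$
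*If instead $\alpha\ge2m$, then $\operatorname{pr}(M>u)=O(u^{-p})$ for every $p<2m$.*

*(ii) Let $P$ be any law with paths in $H$. There exist $\pi\in(0,1]$ and laws $Q,Q'$ on $\{\|z\|\le1\}$ with*
$$\pi P+(1-\pi)Q\equiv_mQ'$$
*if and only if $\int\|z\|^{2m}\,dP<\infty$.*

*(iii) For any $\alpha,\alpha'\ge2m$ and any angular measures $\Gamma,\Gamma'$, there are two $m$-equivalent regularly varying laws with infinitely differentiable paths whose parameters are $(\alpha,\Gamma)$ and $(\alpha',\Gamma')$.*

Thus $m$ points per curve identify exactly $\min(\alpha,2m)$. Below the threshold, the Hill estimator applied to the minima $M_1,\ldots,M_n$ is consistent, as it is for any independent sample with a regularly varying tail (Mason, 1982). Above the threshold, infinitely many curves need not reveal whether the norm is unbounded.

The threshold also determines the best possible accuracy. Fix $0<a<2m$, $\beta>0$ and $K\ge4$. Let $\mathcal C$ consist of the laws $P$ such that
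$$|P-c\mu|(r>u)\le Ku^{-\alpha-\beta}\qquad(u\ge1)\tag{3}$$
for some $\alpha\in[a/2,a]$, $c\in[1/K,K]$ and $\Gamma$ with $\int\|\theta\|_4^4\,d\Gamma\le K$. Here $|\cdot|$ denotes the total variation measure. Nothing is assumed about the curves with $r\le1$.

**Theorem 5.** *Let $\sigma=0$, $\beta\ne2m-a$ and $\gamma=\min(\beta,2m-a)$. Then*
$$\inf_{\hat\alpha}\sup_{P\in\mathcal C}E|\hat\alpha-\alpha|\asymp n^{-\gamma/(2\gamma+a)} .$$
*If $\beta>2m-a$, the lower bound holds even among laws for which the left side of (3) is zero.*

For complete curves the rate is $n^{-\beta/(2\beta+a)}$, as in Hall & Welsh (1984). Finitely many points per curve therefore lose nothing in rate once $2m>a+\beta$. For example, take tail index 3 and $\beta=2$. One point per curve does not identify the index, two give the rate $n^{-1/5}$, and three give the complete-curve rate $n^{-2/7}$.

## 5. Discussion

The proofs of Theorems 1 and 4 do not use the pairing of the curves, and apply equally to scalar or multivariate curves.

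Theorem 2 describes worst cases and does not cast doubt on any particular data analysis. It shows that work on a regular grid needs an assumption beyond regular variation in $L^2$, such as that of Drees et al. (2018). Independent random times make such an assumption unnecessary.

Some questions remain. We assume a uniform average design, and do not treat estimated marginal transformations. We do not know whether the condition $kq/m\to0$ in Theorem 3 is optimal. At $\beta=2m-a$, our upper and lower bounds for the tail index differ by a logarithmic factor. The choice of $q$ in finite samples calls for a numerical study, which is not attempted here.

# Supplementary material

## A. Preliminary results

We drop the index $i$ when discussing one curve. The constant $C$ may change from line to line.

**Lemma 1.** *If $p>\alpha$, there is a constant $C$ such that, for every $\delta>0$,*
$$\limsup_{u\to\infty}\ \bar F(u)^{-1}E\big[\{(\|Z\|+\sigma)/u\}^p1(R\le\delta u)\big]\le C\delta^{p-\alpha}.$$

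*Proof.* Karamata's theorem (Bingham et al., 1987) gives $E\{R^p1(R\le s)\}\sim\alpha s^p\bar F(s)/(p-\alpha)$. Also $\|Z\|\le2^{1/2}R$ and $u^{-p}=o\{\bar F(u)\}$. ∎

**Lemma 2.** *Let $V_1,\ldots,V_m$ be independent and nonnegative, with $\sum_jEV_j\le v$. Let $V^*$ be their sum after the $\ell-1$ largest are removed. Then $\operatorname{pr}(V^*>s)\le2(ev/s)^\ell$ for all $s>0$.*

*Proof.* We may assume $s>ev>0$. Put $t=s/\ell$. The probability that at least $\ell$ of the variables exceed $t$ is at most
$$\Big\{\sum_j\operatorname{pr}(V_j>t)\Big\}^\ell\Big/\ell!\le(\ell v/s)^\ell/\ell!\le(ev/s)^\ell .$$
Otherwise $V^*\le V'=\sum_jV_j1(V_j\le t)$. Convexity gives $E\exp(\lambda V'/t)\le\exp\{(e^\lambda-1)v/t\}$. With $e^\lambda=s/v$, Markov's inequality yields $\operatorname{pr}(V'>s)\le(ev/s)^\ell$. ∎

Apply Lemma 2 given $Z$, with $V_j=|W_j|^2/m$ and $v=(\|Z\|+\sigma)^2$. If $q\ge\ell-1$, we obtain
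$$\operatorname{pr}(\|\hat Z\|>u\mid Z)+\operatorname{pr}(\|\hat Z-Z\|>u\mid Z)\le C_\ell\{(\|Z\|+\sigma)/u\}^{2\ell}.\tag{4}$$
For the second term, the bound is trivial when $\|Z\|>u/2$. Otherwise the event implies $\|\hat Z\|>u/2$.

**Lemma 3.** *Let Assumption 2 hold, with $m\to\infty$ and $q/m\to0$. There are seminorms $e_n$ on $H$, tending to zero uniformly on compact sets, such that*
$$E(\|\hat Z-Z\|^2\mid Z)\le\{e_n(Z)+\sigma\}^2 .$$

*Proof.* Let $Sz$ be the step function built from the values $z(T_j)$ as in Step 2, without deletions. Define $S\varepsilon$ in the same way, and let $D$ be the union of the $q$ deleted cells. Then $\hat Z=1_{D^c}(SZ+S\varepsilon)$. Put
$$N_q(z)=\max_{|J|=q}\Big\{\frac1m\sum_{j\in J}|z(T_j)|^2\Big\}^{1/2},\qquad e_n(z)=(E\|Sz-z\|^2)^{1/2}+\{EN_q(z)^2\}^{1/2}.$$
We have $\|\hat Z-Z\|\le\|SZ-Z\|+N_q(Z)+\|S\varepsilon\|$, so Minkowski's inequality gives the stated bound. Since $E\|Sz\|^2=\|z\|^2$, the seminorm $e_n$ satisfies $e_n(z)\le3\|z\|$.

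The times are almost surely distinct. Their empirical distribution function at $t$ has mean $t$ and variance at most $1/(4m)$. By monotonicity it converges uniformly in probability, so the ordered times satisfy $\max_j|T_{(j)}-j/m|\to0$ in probability. For continuous $z$, it follows that $E\|Sz-z\|^2\to0$. Also $N_q(z)\le(q/m)^{1/2}\sup|z|\to0$.

Thus $e_n\to0$ on a dense set. The $e_n$ are 3-Lipschitz, so the convergence is uniform on compact sets. ∎

We extend $m$-equivalence linearly to finite signed combinations of laws.

**Lemma 4.** *Let $z_1,\ldots,z_N$ be functions of which at most one is nonzero at each $t$. Let $\Pi_j$ be the law of $\sum_{i\in J}z_i$, where $J$ is a uniformly chosen $j$-element subset of $\{1,\ldots,N\}$. If $\sum_{j=0}^N\omega_jj^d=0$ for $d=0,\ldots,m$, then $\sum_j\omega_j\Pi_j\equiv_m0$.*

*Proof.* The values at $m$ given times are determined by $J\cap A$, for a fixed set $A$ of at most $m$ indices. For $B\subset A$, in terms of falling factorials,
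$$\operatorname{pr}(J\cap A=B)=(j)_{|B|}(N-j)_{|A|-|B|}/(N)_{|A|}.$$
This is a polynomial in $j$ of degree at most $m$. ∎

The next lemma is the key to Theorems 4 and 5.

**Lemma 5.** *Let $\nu$ be a finite signed combination of laws, with $B=\int(1+\|z\|^{2m})\,d|\nu|<\infty$. There are measures $\nu^+,\nu^-$ on $\{\|z\|\le1\}$, each of mass at most $C_mB$, such that $\nu\equiv_m\nu^+-\nu^-$.*

*Proof.* Given $z$, put $N=m+1+\lfloor m\|z\|^2\rfloor$. Partition $[0,1]$ into $N$ consecutive intervals carrying equal parts of $\int|z|^2$. Let $z_i$ equal $z$ on the $i$th interval and zero elsewhere. Then $\Pi_N=\delta_z$. For $j\le m$, the law $\Pi_j$ is carried by the unit ball, because $j\|z\|^2/N\le1$.

Let $L_0,\ldots,L_m$ be the Lagrange polynomials for the nodes $0,\ldots,m$. Every polynomial $p$ of degree at most $m$ satisfies $p(N)=\sum_jL_j(N)p(j)$. Lemma 4 therefore gives
$$\delta_z\equiv_m\sum_{j=0}^mL_j(N)\Pi_j,\qquad \sum_{j=0}^m|L_j(N)|\le\frac{(2N)^m}{m!}\le C_m(1+\|z\|^{2m}).$$
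The cut points can be taken as quantiles of $|z|^2dt$, so the construction is measurable in $z$. Integrate with respect to $\nu$, and collect the positive and negative terms. ∎

## B. Proof of Theorem 1 in Section 3

(i) It suffices to show that the ratio tends to zero along an arbitrary sequence $u=u_n\to\infty$. Put $\ell=\lfloor\alpha/2\rfloor+1$, so that $2\ell>\alpha$, and fix $\delta>0$. By (4) and Lemma 1,
$$\limsup\ \operatorname{pr}(\|\hat Z-Z\|>u,\ R\le\delta u)/\bar F(u)\le C\delta^{2\ell-\alpha}.$$
By Lemma 3 and Chebyshev's inequality,
$$\frac{\operatorname{pr}(\|\hat Z-Z\|>u,\ R>\delta u)}{\bar F(u)}\le\frac{\bar F(\delta u)}{\bar F(u)}\,E\big[1\wedge\{e_n(Z/u)+\sigma/u\}^2\ \big|\ R>\delta u\big].$$
The first factor tends to $\delta^{-\alpha}$. The conditional laws of $Z/u$ converge weakly and so are tight. As $e_n\to0$ uniformly on compact sets, the expectation tends to zero. Letting $\delta\to0$ proves (i).

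(ii) Put $\nu_n=k^{-1}\sum_i\delta_{\hat Z_i/b_n}$. Let $f$ be bounded and Lipschitz, and zero on $\{\|z\|\le2t\}$ for some $t>0$. The sum $k^{-1}\sum_if(Z_i/b_n)$ has mean tending to $\int f\,d\mu$ and variance $O(1/k)$. For $0<\epsilon<t$,
$$|f(\hat Z/b_n)-f(Z/b_n)|\le C\epsilon\,1(\|Z\|>tb_n)+C\,1(\|\hat Z-Z\|>\epsilon b_n).$$
By (i), $n/k$ times the expectation of the right side has upper limit $O(\epsilon)$. Hence $\int f\,d\nu_n\to\int f\,d\mu$ in probability.

Since $H$ is separable, countably many such $f$ determine $M_0$ convergence. Every subsequence therefore has a further subsequence along which $\nu_n\to\mu$ almost surely. Along it, $\nu_n(r>s)\to s^{-\alpha}$ for all $s>0$. This gives $\hat R_{(k)}/b_n\to1$, and then $\hat\mu_n\to\mu$ by rescaling. The claim follows for bounded $f$.

Finally, (i) implies $\operatorname{pr}(\|\hat Z\|>v)\le C\bar F(v)$ for all $v\ge b_n$ and large $n$. By Karamata's theorem, for $B\ge1$,
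$$\limsup\ E\int_{\|z\|>B}\|z\|^p\,d\nu_n\le CB^{p-\alpha}.$$
This tends to zero as $B\to\infty$, so truncation extends the claim to unbounded $f$. ∎

## C. Proof of Theorem 2 in Section 3

(i) Here $2(q+1)\le\alpha$. Let $U\ge1$ have a regularly varying tail with index $-\alpha$ and satisfy $u^\alpha\operatorname{pr}(U>u)\to0$. Take $u_n=\delta_n(n/k)^{1/\alpha}$, with $\delta_n\to0$ so slowly that $u_n\to\infty$ and
$$n\operatorname{pr}(U>u_n)/k\to0 .$$
Since $nu_n^{-\alpha}/k\to\infty$, we can choose $n_1<n_2<\cdots$ such that, along $n=n_s$, we have $u_n\ge1$ and $2^{-s}nu_n^{-\alpha}/k\to\infty$.

For $n=n_s$, choose a smooth $f_s$ with $\|f_s\|\le1$ that equals $(2m)^{1/2}u_n$ on an interval of length $w=1/(4mu_n^2)$. Let $Z=U(1,1)$ with probability $1/2$, and $Z=(f_s,-f_s)$ with probability $2^{-s-1}$ for $s\ge1$. This law belongs to $\mathcal P_\alpha$ and has $\rho=1$.

At $n=n_s$, exactly $q+1$ times fall in the interval with probability
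$$\binom m{q+1}w^{q+1}(1-w)^{m-q-1}\ge c\,u_n^{-2(q+1)}\ge c\,u_n^{-\alpha},$$
where $c>0$ depends only on $q$. On this event, the curve $(f_s,-f_s)$ has $\hat R>u_n$. With probability tending to one, more than $k$ curves therefore have $\hat R_i>u_n$.

Curves of the first type satisfy $\hat R\le U$, so only $o_P(k)$ of them belong to $\hat I$. Every other member of $\hat I$ has $h_{11}=h_{22}=-h_{12}=1$. Hence $\hat\rho\to-1$.

If $\alpha>2$, then $nE\{U^21(U>u_n)\}=o(ku_n^2)$ by Karamata's theorem. The sum of $\hat R_i^2$ over the members of $\hat I$ of the second type is at least $\{k-o_P(k)\}u_n^2$. Hence $\check\rho\to-1$ as well.

(ii) Let $D_n$ be the finite set of times used with sample size $n$, and suppose that $\rho_n^*$ is consistent on $\mathcal P_\alpha$. Let $U$ be Pareto on $[1,\infty)$ with index $\alpha$. For smooth functions $\phi_j$ with $|\phi_j|\le1$, consider $Z=U(1,\phi_{\lfloor U\rfloor})$. If $\phi_j\to\pm1$ in $L^2$, its law belongs to $\mathcal P_\alpha$ and has $\rho=\pm1$.

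Given $\phi_1,\ldots,\phi_{s-1}$, let $P_s$ be the law obtained by setting $\phi_j=-1$ for all $j\ge s$. By consistency, there is $n_s>n_{s-1}$ with $P_s(\rho^*_{n_s}<0)>1-1/s$. Now choose $\phi_s$ equal to $-1$ on $D_{n_1}\cup\cdots\cup D_{n_s}$, with $\|\phi_s-1\|\le1/s$.

The law defined by the whole sequence $(\phi_s)$ has $\rho=1$. At sample size $n_s$ it generates the same data as $P_s$. This contradicts consistency.

(iii) Put $\kappa=\alpha/2$. Let $g_1,\ldots,g_N$ be smooth scalar functions with unit norms and disjoint supports, and write $g_J=\sum_{i\in J}g_i$. We use laws of the form $Z=U\zeta$, where $U$ is Pareto with index $\alpha$, and $\zeta$ is independent of $U$ and takes finitely many values. For such a law, $\Sigma$ is proportional to $E\{r(\zeta)^\alpha h(\zeta)\}$.

Given weights $\omega_j$ as in Lemma 4, let $p$ and $p'$ be their normalized positive and negative parts. Draw $J$ uniformly given its size. By Lemma 4, the choices $|J|\sim p$ and $|J|\sim p'$ give $m$-equivalent laws for $g_J$.

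*Suppose $\kappa$ is not an integer.* Take a large integer $L$ and $N=L^m$. Let $\omega$ be the divided-difference weights on the $m+2$ nodes $0,1,L,\ldots,L^m$, that is, $\omega_j=\prod_{j'\ne j}(j-j')^{-1}$. They annihilate polynomials of degree at most $m$. As $L\to\infty$,
$$|\omega_{L^i}|\,(L^i)^\kappa\sim L^{-m(m+1)/2}\,L^{i\kappa-i(i+1)/2}\qquad(i=0,\ldots,m).$$
The last exponent has increments $\kappa-i$, which decrease and never vanish, so one term dominates all the others. Hence the ratio of $A=\sum p_jj^\kappa$ to $A'=\sum p'_jj^\kappa$ tends to $0$ or $\infty$.

For the first law, take $\zeta=(g_J,g_J)$ with $|J|\sim p$, or $\zeta=(g_J,-g_J)$ with $|J|\sim p'$, each with probability $1/2$. For the second law, exchange $p$ and $p'$. The two laws are $m$-equivalent, and their coefficients are $\pm(A-A')/(A+A')$.

*Suppose $\kappa\ge2$ is an integer.* Increasing $m$ only strengthens the claim, so assume $m\ge\kappa$. Take $N=m+1$, $\omega_j=(-1)^j\binom Nj$ and $\zeta=(N^{-1/2}\sum_ig_i,\ g_J)$. Then $r(\zeta)^2=1\vee|J|$. Under $|J|\sim p$, the entries $\Sigma_{11},\Sigma_{12},\Sigma_{22}$ are proportional to
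$$p_0+\sum_jp_jj^{\kappa-1},\qquad N^{-1/2}\sum_jp_jj^\kappa,\qquad\sum_jp_jj^\kappa .$$
The three sums are positive and unchanged when $p$ is replaced by $p'$, whereas $p_0>0=p_0'$. The two coefficients therefore differ.

*Suppose $\alpha=2$.* We use Theorem 4(i) with $m=2$; its proof below does not rely on this section. Let $\chi_\delta$ be a continuous probability density on $\mathbb R$ supported by $[-\delta,\delta]$. In (2), take
$$\varphi(t,w)=\chi_\delta(t_1-t_2)\,w_1w_1^\top/(1\vee|w_1|^2).$$
With $\theta$ extended by zero outside $[0,1]$, the limit is
$$\int\!\!\iint\chi_\delta(s-t)\,\frac{\theta(s)\theta(s)^\top}{|\theta(s)|^2}\,\{|\theta(s)|^2\wedge|\theta(t)|^2\}\,ds\,dt\,\Gamma(d\theta).$$
The inner double integral differs from $G(\theta)$ by at most $\iint\chi_\delta(s-t)\big||\theta(s)|^2-|\theta(t)|^2\big|\,ds\,dt$. This is at most 4, and tends to zero with $\delta$ because translation is continuous in $L^1$. Dividing (2) by its version with $\varphi=1$ shows that the two-point distributions determine $\Sigma/c_2$, and hence $\rho$. ∎

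## D. Proof of Theorem 3 in Section 3

Write $u=b_n$ and $\eta=(q/m)^{1/2}+\sigma/u$, so that $k^{1/2}\eta\to0$. Since $u$ grows at least like a power of $n$, we can fix an integer $\ell>\alpha$ with $nu^{-2\ell}\to0$. Inequality (4) holds with this $\ell$ for large $n$.

*Error for one curve.* In the notation of Lemma 3, let $Z^\circ=1_{D^c}SZ$. Independence of the times gives $E|G(Sz)-G(z)|^2\le\|z\|_4^4/m$. The Cauchy–Schwarz inequality gives $EN_q(z)^4\le(q/m)\|z\|_4^4$, and we have $|G(Z^\circ)-G(SZ)|\le N_q(Z)^2$. Define
$$\xi=|G(Z^\circ)-G(Z)|/R^2+\|\hat Z-Z^\circ\|/R .$$
By Assumption 3,
$$E(R^2\xi^2\mid R=s)\le C(s^2q/m+\sigma^2)\le C\eta^2(s\vee u)^2\qquad(s>s_0).\tag{5}$$

For any $z'$ and $z\ne0$, we have $|r(z')^2-r(z)^2|\le|G(z')-G(z)|$. Consequently $|h(z')-h(z)|\le3|G(z')-G(z)|/r(z)^2$. If $\xi\le1$, then $|G(\hat Z)-G(Z)|\le CR^2\xi$. As $h$ is bounded, in all cases
$$|\hat R-R|\le R\xi,\qquad|h(\hat Z)-h(Z)|\le C\xi.\tag{6}$$

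*Crossing a threshold.* Let $B(v)$ be the event that $v$ lies between $R$ and $\hat R$, endpoints included. We claim that
$$\sup_{u/2\le v\le2u}\operatorname{pr}\{B(v)\}=O(\eta k/n)+o(1/n).\tag{7}$$
For $s>s_0$, (5) and (6) give
$$\operatorname{pr}\{B(v)\mid R=s\}\le1\wedge\{C\eta^2(s\vee u)^2/(s-v)^2\}.$$
We split according to the value of $R$.

- On $v/2<R<2v$, the density of $R$ is at most $C\bar F(u)/u$, so the contribution is $O\{\eta\bar F(u)\}$.
- On $R\ge2v$, the contribution is $O\{\eta^2\bar F(u)\}$.
- On $s_0<R\le v/2$, the conditional probability given $R=s$ is at most $C\eta^2$. By (4) it is also at most $C\{(s+\sigma)/u\}^{2\ell}$. The geometric mean of the two bounds and Lemma 1 give a contribution $O\{\eta\bar F(u)\}$.
- On $R\le s_0$, (4) gives a contribution $O(u^{-2\ell})=o(1/n)$.

This proves (7).

*Comparison of the selected curves.* Let $I$ index the $k$ largest $R_i$, and let $R_{(k)}$ be the $k$th largest. We work on the event $u/2\le R_{(k)}\le2u$, whose probability tends to one. Almost surely there are no ties above $s_0$.

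Put $I'=\{i:\hat R_i\ge R_{(k)}\}$. The sets $I'$ and $\hat I$ are nested, so $|\hat I\triangle I'|=\big|k-|I'|\big|\le|I\triangle I'|$. Therefore
$$|I\triangle\hat I|\le2\sum_i1\{B_i(R_{(k)})\}.$$
For every $i$ except one, $R_{(k)}$ is the $(k-1)$th or the $k$th largest of $\{R_j:j\ne i\}$. Both of these are independent of $(Z_i,\hat Z_i)$. By (7), the last sum is $O_P(1+k\eta)$.

By (5) and (6), also
$$\sum_{i\in I}|h(\hat Z_i)-h(Z_i)|\le C\sum_i\xi_i1(R_i\ge u/2)=O_P(k\eta).$$
Hence $\hat\Sigma-\tilde\Sigma=O_P(\eta+1/k)=o_P(k^{-1/2})$.

*Limit distribution.* Given $R_{(k+1)}=v>s_0$, the $k$ largest curves, in random order, are independent with the law of $Z$ given $R>v$. The function $h$ is bounded, and its conditional covariance converges to its covariance under $\Gamma$. Also $R_{(k+1)}/u\to1$ in probability. Lindeberg's theorem and (1) show that $k^{1/2}(\tilde\Sigma-\Sigma)$ is asymptotically centred normal with that covariance. The delta method, applied to $\operatorname{cor}$, completes the proof. ∎

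## E. Proofs of Theorems 4 and 5 in Section 4

*Proof of Theorem 4.* (i) By independence and Chebyshev's inequality,
$$\operatorname{pr}(M>u\mid Z)\le1\wedge\{(\|Z\|+\sigma)/u\}^{2m}.\tag{8}$$
If $\alpha\ge2m$, then $E\|Z\|^p<\infty$ for $p<2m$, and (8) gives the last assertion.

Let $\alpha<2m$. The numerator in (2) is $Eg_u(Z/u)$, where
$$g_u(z)=E\big[\varphi\{T,z(T)+\varepsilon/u\}\,1\{\min_j|z(T_j)+\varepsilon_j/u|>1\}\big].$$
Denote by $g$ the same function with the errors omitted. If $z_u\to z$ in $H$, then $z_u(T_j)+\varepsilon_j/u\to z(T_j)$ in probability. Hence $g_u(z_u)\to g(z)$, provided $\{t:|z(t)|=1\}$ is a Lebesgue null set. For each $\theta$, this proviso fails at $z=s\theta$ for only countably many $s$, so it holds $\mu$-almost everywhere.

The extended continuous mapping theorem now gives
$$E\{g_u(Z/u)1(R>\delta u)\}/\bar F(u)\to\int_{r>\delta}g\,d\mu .$$
By (8) and Lemma 1, the region $r\le\delta$ contributes $O(\delta^{2m-\alpha})$ to the upper limit of the left side of (2). It contributes the same order to $\int|g|\,d\mu$. Letting $\delta\to0$ proves (2).

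For $\varphi=1$, integration over the radius gives the formula for $c_m$. It is positive because every $\theta$ is nonzero on a set of positive measure.

(ii) If the moment is finite, Lemma 5 gives $P+\nu^-\equiv_m\nu^+$. The two sides have the same mass, and dividing by it gives the required identity.

Conversely, $E\|Z\|^{2m}=\int_{[0,1]^m}E\prod_j|Z(t_j)|^2\,dt$ is determined by the $m$-point distributions. The identity therefore forces $\pi\int\|z\|^{2m}\,dP\le1$.

(iii) Take $Z=U\Theta$, with $\Theta\sim\Gamma$ independent of $U$. Let $U$ have a regularly varying tail with index $-\alpha$ and $EU^{2m}<\infty$. This is possible for every $\alpha\ge2m$, using a logarithmic factor when $\alpha=2m$.

To obtain smooth paths, modify the proof of Lemma 5. Replace each piece $z_i$ by a smooth $\tilde z_i$ supported in the interior of its interval, with $\|\tilde z_i\|\le\|z_i\|$ and $\|\tilde z_i-z_i\|\le1/N$. Taking the first suitable member of a fixed countable family of smooth functions keeps the choice measurable. The process $\sum_i\tilde z_i$ is within distance one of $Z$, so its law $P_1$ has the same $\alpha$ and $\Gamma$.

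The proofs of Lemma 5 and part (ii), applied to these pieces, give $\pi_1P_1+(1-\pi_1)Q_1\equiv_mQ_1'$, with all paths smooth. Construct $\pi_2,P_2,Q_2,Q_2'$ from $(\alpha',\Gamma')$ in the same way. The laws
$$\tfrac12\{\pi_1P_1+(1-\pi_1)Q_1+Q_2'\},\qquad\tfrac12\{Q_1'+\pi_2P_2+(1-\pi_2)Q_2\}$$
have the required tails, and both are $m$-equivalent to $(Q_1'+Q_2')/2$. ∎

*Proof of Theorem 5.* Put $u=n^{1/(2\gamma+a)}$.

*Upper bound.* Let $\lambda$ be Lebesgue measure and $g(z)=\lambda(|z|>1)^m$. Then $g\le C(1\wedge r)^{2m}$, and
$$\operatorname{pr}(M>v)=\int g(z/v)\,dP,\qquad\int g(z/v)\,d\mu=c_mv^{-\alpha}.$$
Split the integrals at $r=1$, and use (3) with integration by parts on $r>1$. For $v\ge1$ this gives
$$|v^\alpha\operatorname{pr}(M>v)-cc_m|\le Cv^{\alpha-2m}+Cv^{-\beta}\int_{1/v}^1s^{2m-1-\alpha-\beta}\,ds\le Cv^{-\gamma}.$$
The last step holds because the middle expression increases with $\alpha\le a$, and $\beta\ne2m-a$.

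The constants $c_m=\int g\,d\mu$ are bounded above on $\mathcal C$. The Paley–Zygmund inequality gives $\lambda(|\theta|^2>1/2)\ge1/(4\|\theta\|_4^4)$. By Jensen's inequality, $c_m\ge2^{-a/2}(4K)^{-m}$.

Let $n(v)=\sum_i1(M_i>v)$. For $v\in\{u,eu\}$, the ratio $n(v)/(ncc_mv^{-\alpha})$ has mean $1+O(u^{-\gamma})$ and variance $O(u^a/n)=O(u^{-2\gamma})$, uniformly on $\mathcal C$.

We use a counting estimator as in Carpentier & Kim (2015). Let $\hat\alpha$ be the projection of $\log\{n(u)/n(eu)\}$ onto $[a/2,a]$, with $\hat\alpha=a$ if $n(eu)=0$. Its error is at most $C$ times the sum of the distances of the two ratios from one. Hence $E|\hat\alpha-\alpha|\le Cu^{-\gamma}$.

*Lower bound.* Identify $s>1$ with the constant curve $s(1,1)$. Put $\Delta=\eta u^{-\gamma}$ for a small constant $\eta>0$. On $(1,\infty)$ define
$$f_0(s)=\tfrac12as^{-a-1},\qquad f_1(s)=f_0(s)(s/u)^\Delta,\qquad f_2=f_01_{(1,u]}+f_11_{(u,\infty)}.$$
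The functions $f_0$ and $f_1$ are exact Pareto tails with indices $a$ and $a-\Delta$. Their constants $c$ tend to $1/2$.

For a measure $\nu$ on the unit ball with mass at most $1/8$, let $P_j[\nu]$ be $f_j+\nu$, with the remaining mass placed at the zero curve. For large $n$ that mass is at least $1/4$. Then
$$\chi^2(P_2[\nu],P_0[\nu])\le\int_u^\infty f_0\{(s/u)^\Delta-1\}^2ds+4\Big\{\int_u^\infty(f_1-f_0)\,ds\Big\}^2\le C\Delta^2u^{-a}=\frac{C\eta^2}n .$$
For small $\eta$, samples of size $n$ from these two laws are thus at total variation distance at most $1/2$. We also have
$$0\le f_0(s)-f_1(s)\le\Delta f_0(s)\log(u/s)\qquad(1<s\le u).\tag{9}$$

Suppose $\gamma=\beta$. For $1\le v\le u$, (9) gives
$$\int_v^u|f_2-f_1|\le\tfrac12\Delta v^{-a}\log(u/v)\le\eta v^{-a-\beta}/(2\beta).$$
Hence $P_2[0]\in\mathcal C$ with index $a-\Delta$, while $P_0[0]\in\mathcal C$ with index $a$.

Suppose $\gamma=2m-a$. Now (9) gives
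$$\int s^{2m}|f_1-f_2|\,ds\le C\Delta u^{2m-a}=C\eta .$$
By Lemma 5, $f_1-f_2\equiv_m\nu^+-\nu^-$, where both measures have mass at most $1/8$ if $\eta$ is small. It follows that $P_1[\nu^-]\equiv_mP_2[\nu^+]$. The laws $P_0[\nu^+]$ and $P_1[\nu^-]$ belong to $\mathcal C$, make the left side of (3) zero, and have indices $a$ and $a-\Delta$.

In both cases, $\mathcal C$ contains two laws whose indices differ by $\Delta$ and whose data distributions are at total variation distance at most $1/2$. Le Cam's two-point inequality bounds the minimax risk below by a constant multiple of $\Delta=\eta n^{-\gamma/(2\gamma+a)}$. ∎
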